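\documentclass[11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A Short Analysis of Reimer's Modified Cholesky\\Decomposition using the Product of its Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof of the representation theorem for Reimer's modified Cholesky algorithm is given. The theorem says that, in exact arithmetic, the computed approximation $B$ of a Hermitian matrix equals the product $P^TLDL^HP$ of the computed factors. It is proved for every pivoting strategy and every admissible modification, including zero and negative values in $D$.

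The original proof follows the entries of $L$ through all row interchanges. The present proof follows the product, on which the interchanges have no effect. Each iteration scales one row and column of the product and adds a matrix of rank at most one. No lemma and no external result is needed.

The guarantees on definiteness, diagonal values, condition number and approximation error are deduced, each under its assumptions on the values in $D$. If these values have a positive lower bound, one factor in the known bound on the condition number of $B$ is removed. The optimality of Reimer's choice of the modification within a single iteration also receives a short proof.
\end{abstract}

\section{Introduction}

Modified Cholesky algorithms factorize a positive semidefinite substitute for a given Hermitian matrix $A$. The classical methods of $LDL^T$ type obtain this substitute by enlarging the diagonal of $A$ \cite{Gill1974,Schnabel1990,Fang2008}. Reimer \cite{Reimer} also shrinks the rows of $L$ while the factorization is in progress. This makes it possible to prescribe the diagonal of the substitute, as is necessary for correlation matrices.

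The statements about this algorithm and the existing arguments are summarized below. Section \ref{sec: algorithm} contains the algorithm and the new proofs. Section \ref{sec: conclusions} concludes the paper.

\subsection{Statements to be proved}

The algorithm has two parts. DECOMPOSITION computes a unit lower triangular matrix $L$, a real diagonal matrix $D$ with diagonal values at least a parameter $l$, and a permutation with matrix $P$. MATRIX then forms the approximation $B$. Unless $D$ is singular, it does so directly from the entries of $A$, without multiplying the factors. The main theorem connects the two parts:

\begin{enumerate}[label={(\textbf{S\arabic*})},leftmargin=*]
\item $B=P^TLDL^HP$. \label{S1}
\end{enumerate}

It is the basis of the analysis in \cite{Reimer}, which continues with four guarantees for $B$ and one for the choice of the modification:

\begin{enumerate}[start=2,label={(\textbf{S\arabic*})},leftmargin=*]
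\item $l\ge0$ makes $B$ positive semidefinite and $l>0$ makes it positive definite.
\item The diagonal of $B$ lies within prescribed bounds.
\item For $l>0$, the condition numbers of $L$, $D$ and $B$ have explicit bounds. \label{S4}
\item For $l>0$, and under an additional condition for $l=0$, the error $B-A$ has explicit bounds.
\item For $l\ge0$, the subroutine MINIMAL\_CHANGE minimizes the error of a single iteration over its feasible set. \label{S6}
\end{enumerate}

These are Theorems 1 to 6 of \cite{Reimer}, and they have the same numbers here. All of them refer to exact arithmetic. The operation counts and numerical experiments of \cite{Reimer} are not revisited.

\subsection{Existing proofs and methods}

The only earlier proof of \ref{S1} known to us is the one in \cite[Subsection 2.2]{Reimer}. It uses four lemmas. Its difficulty is that an entry of $L$ is computed in one place, may be moved by several interchanges, and is rescaled in another place. The central lemma therefore introduces a copy of three of the variables for each iteration. It relates these copies in twelve numbered equations and uses a sequence of indices to record the successive positions of a row.

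For the unmodified pivoted Cholesky algorithm on positive semidefinite matrices, it is standard to regard the product of the factors as a growing sum of rank one matrices \cite[Chapter 4.2]{Golub1996}, \cite{Harbrecht2012}. The closest formulation is \cite[Subsection 2.2]{Chen2025}, where this sum is kept in the original order of the indices and the diagonal of the residual is updated alongside it. This point of view is borrowed here. The results there do not give \ref{S1}, since their summands never change once they have been computed.

The additional observation is that Reimer's rescaling changes all previous summands in the same way: it scales one row and column of their sum. The sum thus has an update rule of its own, in which neither the old columns of $L$ nor the interchanges appear. The formulas of \cite[Lemma 3]{Reimer} can be read off from this rule, and the position of a row never has to be traced.

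In \cite{Reimer}, \ref{S4} is derived from an inequality in \cite{Davis1961} and the estimate $\kappa_2(B)\le\kappa_2(L)^2\kappa_2(D)$. Here the elementary inequality of Guggenheimer, Edelman and Johnson \cite{Guggenheimer1995} is applied to $B$ itself, which avoids the factor $\kappa_2(D)$. The original proof of \ref{S6} examines the interior and six boundary pieces of the feasible region. Here a monotonicity argument leaves only two boundary pieces.

\section{The algorithm and its analysis} \label{sec: algorithm}

Reimer's algorithm is recalled first. The main theorem is proved in Subsection \ref{subsec: representation}, and the later subsections treat the remaining statements.

\subsection{The algorithms DECOMPOSITION and MATRIX}

The input consists of a Hermitian matrix $A\in\C^{n\times n}$, lower bounds $l,x_1,\dots,x_n\in\R\cup\{-\infty\}$, upper bounds $u,y_1,\dots,y_n\in\R\cup\{\infty\}$ and a number $\epsilon>0$. For each $i$ it is required that $\max\{x_i,l\}\le\min\{y_i,u\}$, and that $|x_i|,|l|\ge\epsilon$ or $|y_i|,|u|\ge\epsilon$. All intervals are subsets of $\R$.

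Algorithm \ref{alg: decomposition} keeps the line numbers of \cite{Reimer}. The requirements on the input ensure that line 7 can always be carried out, for instance with $\omega_{p_i}=0$.

\begin{algorithm}[H]
\caption{DECOMPOSITION \cite[Algorithm 1]{Reimer}}
\label{alg: decomposition}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{rl}
2: & $p_i\gets i$ for all $i$\\
3: & $\alpha_i\gets0$ for all $i$\\
4: & \textbf{for} $i\gets1,\dots,n$\\
5: & \quad select $j\in\{i,\dots,n\}$\\
6: & \quad swap $p_i$ with $p_j$, and $L_{ik}$ with $L_{jk}$ for all $k<i$\\
7: & \quad select $d_i\in[l,u]$, $\omega_{p_i}\in[0,1]$ with $|d_i|\notin(0,\epsilon)$, $d_i+\omega_{p_i}^2\alpha_{p_i}\in[x_{p_i},y_{p_i}]$\\
8: & \quad $L_{ik}\gets\omega_{p_i}L_{ik}$ for all $k<i$\\
9: & \quad $\delta_{p_i}\gets d_i+\omega_{p_i}^2\alpha_{p_i}-A_{p_ip_i}$\\
10: & \quad \textbf{for} $j\gets i+1,\dots,n$\\
11: & \qquad \textbf{if} $d_i\ne0$\\
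12: & \qquad\quad $L_{ji}\gets\bigl(A_{p_jp_i}-\sum_{k<i}L_{jk}d_k\overline{L}_{ik}\bigr)/d_i$\\
13: & \qquad\quad $\alpha_{p_j}\gets\alpha_{p_j}+d_i|L_{ji}|^2$\\
14: & \qquad \textbf{else}\\
15: & \qquad\quad $L_{ji}\gets0$\\
19: & $L_{ii}\gets1$ for all $i$, and $L_{ij}\gets0$ for all $i<j$\\
20: & \textbf{return} $(L,d,p,\omega,\delta)$
\end{tabular}
\end{algorithm}

The vector $p$ is a permutation at all times, since it is changed only by swaps, and $p_i$ is final after line 6 of iteration $i$.

MATRIX \cite[Algorithm 2]{Reimer} calls DECOMPOSITION and returns the Hermitian matrix $B$ which is given, for $r=p_i$ and $s=p_j$ with $j>i$, by
\begin{equation} \label{eq: B}
B_{rr}=A_{rr}+\delta_r,
\qquad
B_{sr}=
\begin{cases}
\omega_sA_{sr} & \text{if } d_i\ne0 \text{ or } \omega_s=0,\\[2pt]
\sum_{k<i}L_{jk}d_k\overline{L}_{ik} & \text{else.}
\end{cases}
\end{equation}
The pseudocode in \cite{Reimer} computes whichever of $B_{sr}$ and $B_{rs}$ lies above the diagonal, by this formula or its complex conjugate, and obtains the other by conjugation.

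\begin{definition}
Fix a valid input and arbitrary admissible selections in lines 5 and 7. Let $(L,d,p,\omega,\delta)$ and $B$ be the resulting outputs. Let $D:=\diag(d)$, and let $P$ be the permutation matrix with $P_{ip_i}=1$ for all $i$.
\end{definition}

\subsection{Representation of the approximation} \label{subsec: representation}

The main theorem is proved by observing what one iteration does to the product of the factors computed so far.

\begin{theorem} \label{thm: representation}
\[
B=P^TLDL^HP.
\]
\end{theorem}

\begin{proof}
The main loop touches $L$ only below the diagonal, so line 19 may be executed before it. At any moment at which $m$ iterations are complete, define a Hermitian matrix $G$ from the current values of the variables by
\begin{equation} \label{eq: G}
G_{p_jp_h}:=\sum_{k=1}^{m}L_{jk}d_k\overline{L}_{hk}
\quad\text{for all } j,h\in\{1,\dots,n\}.
\end{equation}
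Then $G$ starts as $0$ and ends as $P^TLDL^HP$.

After line 6 of iteration $i$, call $r:=p_i$ the \emph{pivot} and $p_{i+1},\dots,p_n$ the \emph{waiting} indices. This iteration acts on $G$ as follows.
\begin{enumerate}[label=(\alph*)]
\item Line 6 leaves $G$ unchanged, since it makes the same swap on both sides of \eqref{eq: G}.
\item Line 8 multiplies row $r$ and column $r$ of $G$ by $\omega_r$.
\item The new column of $L$ adds $d_izz^H$ to $G$, where $z_{p_j}:=L_{ji}$. Here $z_r=1$, and $z$ vanishes at all earlier pivots. If $d_i\ne0$ and $s$ is waiting, line 12 reads $d_iz_s=A_{sr}-G_{sr}$, so the addition turns $G_{sr}$ into $A_{sr}$.
\end{enumerate}

Both $G_{ss}$ and $\alpha_s$ start at $0$, and both change by $d_i|z_s|^2$ in each iteration $i$ in which $s$ is waiting. Hence $G_{rr}=\alpha_r$ when $r$ becomes the pivot. By (b), (c) and line 9, that iteration ends with
\[
G_{rr}=\omega_r^2\alpha_r+d_i=A_{rr}+\delta_r .
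\]

In all later iterations $z_r=0$, so only (b) affects column $r$. It leaves $G_{rr}$ alone. For each later pivot $s=p_j$ it scales $G_{sr}$ exactly once, by $\omega_s$. The final value of $G_{sr}$ is therefore $\omega_sA_{sr}$ if $d_i\ne0$, and also if $\omega_s=0$. In the remaining case $d_i=0$, so the terms with $k\ge i$ in $G_{sr}=\sum_{k=1}^nL_{jk}d_k\overline{L}_{ik}$ vanish. Thus the final $G$ agrees with \eqref{eq: B} in every case.
\end{proof}

\subsection{Definiteness}

The sign of $l$ controls the definiteness of $B$.

\begin{theorem} \label{thm: definite}
If $l\ge0$, then $B$ is positive semidefinite. If $l>0$, then $B$ is positive definite.
\end{theorem}

\begin{proof}
$L^HP$ is invertible, so $B$ is congruent to $D$ by Theorem \ref{thm: representation}. Line 7 gives $d_i\ge l$ for all $i$.
\end{proof}

\subsection{Diagonal values}

The bounds on the diagonal of $B$ hold for every $l$.

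\begin{theorem} \label{thm: diagonal}
$B_{rr}\in[x_r,y_r]$ for all $r\in\{1,\dots,n\}$.
\end{theorem}

\begin{proof}
Let $r=p_i$. By \eqref{eq: B} and line 9, $B_{rr}=d_i+\omega_r^2\alpha_r$. This lies in $[x_r,y_r]$ by line 7.
\end{proof}

\subsection{Condition number}

For $l>0$, the previous theorems bound the trace of $B$ from above and its determinant from below. This is enough to bound its condition number. The last expression in the next theorem is the bound given in \cite{Reimer}.

\begin{theorem} \label{thm: condition}
Let $l>0$, $a:=\frac1n\sum_iy_i$ and $b:=\min\{u,\max_iy_i\}$. Then
\[
\kappa_2(L)\le2\Bigl(\frac al\Bigr)^{n/2},
\qquad
\kappa_2(D)\le\frac bl,
\qquad
\kappa_2(B)\le4\Bigl(\frac al\Bigr)^{n}\le4\frac{a^nb}{l^{n+1}}.
\]
\end{theorem}

\begin{proof}
Theorems \ref{thm: representation} and \ref{thm: diagonal} give $\sum_kd_k|L_{ik}|^2=B_{p_ip_i}\le y_{p_i}$. Since $L_{ii}=1$ and all $d_k$ lie in $[l,u]$, it follows that
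\[
l\le d_i\le b
\quad\text{and}\quad
l\,\trace(LL^H)\le\trace(B)\le na .
\]
The first pair of inequalities shows that $1\le\kappa_2(D)\le b/l$. Moreover $\det(LL^H)=1$ and $\det(B)=\prod_id_i\ge l^n$. Theorem \ref{thm: GEJ} in the appendix now bounds both $\kappa_2(L)^2=\kappa_2(LL^H)$ and $\kappa_2(B)$ by $4(a/l)^n$.
\end{proof}

\subsection{Approximation error}

The error can be written down explicitly when only the first case of \eqref{eq: B} occurs. In this situation every off-diagonal zero of $A$ is also a zero of $B$.

\begin{theorem} \label{thm: error}
Suppose that $d_i=0$ implies $\omega_{p_j}=0$ for all $j>i$, which holds in particular if $l>0$. Then $E:=B-A$ satisfies
\begin{align*}
\|E\|_2\le\|E\|_1=\|E\|_\infty
&=\max_i\Bigl(|\delta_{p_i}|+(1-\omega_{p_i})\sum_{j<i}|A_{p_ip_j}|+\sum_{j>i}(1-\omega_{p_j})|A_{p_ip_j}|\Bigr),\\
\|E\|_F^2
&=\sum_i\Bigl(\delta_{p_i}^2+2(1-\omega_{p_i})^2\sum_{j<i}|A_{p_ip_j}|^2\Bigr).
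\end{align*}
If in addition $l\ge0$, then
\[
\|E\|_\infty\le a+b+(n-1)c
\quad\text{and}\quad
\|E\|_F^2\le n\bigl((a+b)^2+(n-1)c^2\bigr),
\]
where $a:=\max_iy_i$, $b:=\max_i|A_{ii}|$ and $c:=\max_{i\ne j}|A_{ij}|$, with $c:=0$ if $n=1$.
\end{theorem}

\begin{proof}
By \eqref{eq: B}, $E$ is Hermitian with $E_{rr}=\delta_r$ and
\[
|E_{p_jp_i}|=(1-\omega_{p_j})|A_{p_jp_i}|\le c
\quad\text{for } j>i.
\]
This gives the identities. Also, $\|E\|_2$ is the spectral radius of $E$ and thus at most $\|E\|_1$. If $l\ge0$, then $0\le B_{rr}\le a$ by Theorems \ref{thm: definite} and \ref{thm: diagonal}. Hence $|\delta_r|\le a+b$, and the two bounds follow.
\end{proof}

Two points that are implicit in \cite[Theorem 5]{Reimer} have been made explicit. The assumption on $\omega$ is taken in pivot order. The assumption $l\ge0$ enters there through Lemma 6. It cannot be dropped from the last two bounds, as $n=1$, $A=1$, $\epsilon=1$ and $x_1=y_1=l=u=-1$ show: here $E=-2$ and $a+b=0$.

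\subsection{Choice of the modification}

The subroutine MINIMAL\_CHANGE makes the selection in line 7. Its input consists of scalars $x\in\R\cup\{-\infty\}$, $y,u\in\R\cup\{\infty\}$, $\gamma\in\R$, $l,\alpha,\beta\ge0$ and $\epsilon>0$. With $\mu:=\max\{l,\epsilon\}$, it is required that $\max\{\mu,x\}\le\min\{u,y\}$ and that $\beta=0$ implies $\alpha=0$. The function to be minimized is
\[
f(d,\omega):=(d+\omega^2\alpha-\gamma)^2+(\omega-1)^2\beta .
\]
For $\alpha=\alpha_{p_i}$, $\beta=2\sum_{j<i}|A_{p_ip_j}|^2$ and $\gamma=A_{p_ip_i}$, this is the $i$-th summand of $\|E\|_F^2$ in Theorem \ref{thm: error}. Let
\[
\Phi_*:=\{(d,\omega)\in[\mu,u]\times[0,1] \mid d+\omega^2\alpha\in[x,y]\}.
\]
The feasible set $\Phi$ is $\Phi_*\cup\{(0,0)\}$ if $\max\{l,x\}\le0$, and $\Phi_*$ otherwise. It contains $(\max\{\mu,x\},0)$.

The subroutine uses two kinds of sections of $\Phi_*$. The values $d$ with $(d,1)\in\Phi_*$ form the possibly empty interval
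\[
J:=[\max\{\mu,x-\alpha\},\min\{u,y-\alpha\}].
\]
For $\alpha>0$ and $d\in[\mu,u]\cap[x-\alpha,y]$, the values $\omega$ with $(d,\omega)\in\Phi_*$ form the nonempty interval
\[
I_d:=\Bigl[\sqrt{\max\{x-d,0\}/\alpha},\ \min\bigl\{\sqrt{(y-d)/\alpha},1\bigr\}\Bigr].
\]
Let $\pi_I(t)$ denote the point of an interval $I$ nearest to $t$. In Algorithm \ref{alg: minimal}, this notation replaces the nested minima and maxima of the original. The bound printed there as $x-a$ is read as $x-\alpha$, as in the original proof.

\begin{algorithm}[H]
\caption{MINIMAL\_CHANGE \cite[Algorithm 3]{Reimer}}
\label{alg: minimal}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{rl}
M1: & \textbf{if} $\gamma-\alpha\in J$, \textbf{return} $(\gamma-\alpha,1)$, \textbf{else} $C\gets\emptyset$\\
M2: & \textbf{if} $J\ne\emptyset$, add $(\pi_J(\gamma-\alpha),1)$ to $C$\\
M3: & \textbf{if} $\alpha\ne0$, add $(d,\pi_{I_d}(\rho))$ to $C$ for each $d\in\{\mu,u\}\cap[x-\alpha,y]$\\
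 & \quad and each $\rho\in\R$ with $2\alpha^2\rho^3+(2\alpha(d-\gamma)+\beta)\rho-\beta=0$\\
M4: & \textbf{if} $l=0$, $x\le0$ and $2\gamma\le\epsilon$, add $(0,0)$ to $C$\\
M5: & \textbf{return} the $(d,\omega)\in C$ with lexicographically smallest $(f(d,\omega),-d,\omega)$
\end{tabular}
\end{algorithm}

\begin{theorem} \label{thm: minimal}
For every valid input, MINIMAL\_CHANGE returns a minimizer of $f$ on $\Phi$.
\end{theorem}

\begin{proof}
A point returned in M1 is feasible and has $f=0$. Otherwise, since $C\subseteq\Phi$ and $\Phi\ne\emptyset$, it suffices to find for each point of $\Phi$ a point of $C$ at which $f$ is no larger.

If $(0,0)\in\Phi\setminus C$, then $l=0$, $x\le0$ and $2\gamma>\epsilon$. Hence $(\epsilon,0)\in\Phi_*$ and $f(\epsilon,0)-f(0,0)=\epsilon(\epsilon-2\gamma)<0$. So only points $(d,\omega)\in\Phi_*$ need to be considered.

Increase $\omega$ while keeping $d+\omega^2\alpha$ fixed, until either $\omega=1$, or $\alpha>0$ and $d=\mu$. The point stays in $\Phi_*$, the first summand of $f$ is constant and the second does not grow.

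If $\omega=1$ is reached, then $d\in J$, and the point added in M2 minimizes $f(\cdot,1)$ on $J$. Otherwise $\alpha,\beta>0$, $d=\mu\in[x-\alpha,y]$ and $\omega\in I_\mu$. On $t>0$, the function
\[
\frac1{2t}\,\frac{\partial}{\partial t}f(\mu,t)=2\alpha^2t^2+2\alpha(\mu-\gamma)+\beta-\frac\beta t
\]
increases strictly from $-\infty$ to $\infty$. Its zero $\rho$ is a root of the cubic in M3, and $f(\mu,\cdot)$ decreases on $[0,\rho]$ and increases on $[\rho,\infty)$. Thus $\pi_{I_\mu}(\rho)$ minimizes $f(\mu,\cdot)$ on $I_\mu$, and $(\mu,\pi_{I_\mu}(\rho))\in C$.
\end{proof}

The proof uses neither $d=u$ nor the negative roots in M3. At most three candidates are therefore needed to attain the minimum.

\section{Conclusions} \label{sec: conclusions}

The representation $B=P^TLDL^HP$ was proved for every run of Reimer's algorithm from three facts about the product of the factors. An interchange does not change it, a rescaling acts on one row and column, and a new column of $L$ adds a term that vanishes on the rows and columns of all earlier pivots.

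The guarantees for $B$ then take a few lines each. For $l>0$, the bound on $\kappa_2(B)$ improves by the factor $b/l$ of Theorem \ref{thm: condition}. The minimization within one iteration reduces to two line segments and possibly the point $(0,0)$. As in \cite{Reimer}, no minimality of the total approximation error is claimed.

\appendix
\section{Appendix}

The following inequality is used only for Theorem \ref{thm: condition}. Both the inequality and its proof are due to Guggenheimer, Edelman and Johnson \cite{Guggenheimer1995}, in the equivalent form for singular values; see also \cite{Higham2021}.

\begin{theorem} \label{thm: GEJ}
Every positive definite matrix $M\in\C^{n\times n}$ satisfies
\[
\kappa_2(M)\le\frac4{\det(M)}\Bigl(\frac{\trace(M)}n\Bigr)^n .
\]
\end{theorem}

\begin{proof}
The case $n=1$ is clear. For $n\ge2$, let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $M$. The $n$ numbers $\lambda_1/2,\lambda_1/2,\lambda_2,\dots,\lambda_{n-1}$ have product $\kappa_2(M)\det(M)/4$ and sum at most $\trace(M)$. The inequality of arithmetic and geometric means gives the claim.
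\end{proof}

{\small
\begin{thebibliography}{10}

\bibitem{Chen2025}
Chen, Y., Epperly, E.N., Tropp, J.A., Webber, R.J.: Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations.
Communications on Pure and Applied Mathematics (2025). DOI 10.1002/cpa.22234. arXiv:2207.06503

\bibitem{Davis1961}
Davis, P.J., Haynsworth, E.V., Marcus, M.: Bound for the P-condition number of matrices with positive roots.
J. Res. Natl. Bur. Stand. B \textbf{65}, 13--14 (1961)

\bibitem{Fang2008}
Fang, H.-r., O'Leary, D.P.: Modified Cholesky algorithms: a catalog with new approaches.
Mathematical Programming \textbf{115}(2), 319--349 (2008)

\bibitem{Gill1974}
Gill, P.E., Murray, W.: Newton-type methods for unconstrained and linearly constrained optimization.
Mathematical Programming \textbf{7}(1), 311--350 (1974)

\bibitem{Golub1996}
Golub, G.H., Van Loan, C.F.: Matrix Computations, third edn.
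The Johns Hopkins University Press, Baltimore (1996)

\bibitem{Guggenheimer1995}
Guggenheimer, H.W., Edelman, A.S., Johnson, C.R.: A simple estimate of the condition number of a linear system.
College Mathematics Journal \textbf{26}(1), 2--5 (1995)

\bibitem{Harbrecht2012}
Harbrecht, H., Peters, M., Schneider, R.: On the low-rank approximation by the pivoted Cholesky decomposition.
Applied Numerical Mathematics \textbf{62}(4), 428--440 (2012)

\bibitem{Higham2021}
Higham, N.J.: Bounds for the matrix condition number (2021).
\url{https://nhigham.com/2021/06/08/bounds-for-the-matrix-condition-number/}

\bibitem{Reimer}
Reimer, J.: Approximation of Hermitian matrices by positive semidefinite matrices using modified Cholesky decompositions.
arXiv:1806.03196 (2018). Numbering refers to the version dated May 4, 2019

\bibitem{Schnabel1990}
Schnabel, R.B., Eskow, E.: A new modified Cholesky factorization.
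SIAM Journal on Scientific and Statistical Computing \textbf{11}(6), 1136--1158 (1990)

\end{thebibliography}
}

\end{document}
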